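\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\cola}{\textsc{cola}}
\newcommand{\ora}{\hat\theta^{\mathrm{ora}}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}

\title{\Large\bf How many rounds does collaborative causal inference need?\\ A rigidity theorem for analytic estimating equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multicenter studies that cannot pool their records often try to reproduce the centralized analysis by passing a few summary statistics through the sites a few times. We determine when this is possible and how many passes it takes. We consider bounded analytic estimating equations of fixed dimension $p$ and a fixed number $K$ of sites of comparable size. The site populations may differ slightly in unrestricted directions, so working models are not assumed correct. Messages are arbitrary functions of the data with $O(\log N)$ bits, where $N$ is the total sample size. We prove that if such a protocol comes within $N^{-c}$ of the centralized estimator, for some $c>0$ and uniformly over an open set of populations, then near each population in a dense subset the estimator can be computed \emph{exactly}, with no more messages, by successive sums over patients. Locally, the least number of messages is $D(K-1)$, where the depth $D$ of the analysis is either at most $p$ or infinite. Hence, when sites outnumber rounds, serial updating locally saves no round over parallel summation. The sandwich variance needs no extra round. For binary outcomes with a continuous covariate, inverse probability weighting has depth two when a linear propensity score is fitted by least squares. It has infinite depth when the propensity score is fitted by maximum likelihood, under every nonconstant analytic link.
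\end{abstract}

\section{Introduction}

A multicenter study usually fixes its causal analysis in advance, as if all records would end up in one database. When legal or administrative barriers keep the records at the hospitals that collected them, the investigators must reproduce that analysis from summary statistics. Each exchange takes time and approval, so both the summaries and the number of exchanges should be small.

Averaging site-specific estimates is the usual remedy, but it fails when some sites cannot fit the model alone. Hu, Shi and Song (2022) proposed the collaborative operation of linked analysis (\cola), built on the renewable estimation of Luo and Song (2020). An estimate and two matrices travel from site to site, in one, two or three rounds, to produce a propensity score, a causal effect and its variance. They showed that \cola\ is asymptotically equivalent to the centralized, or oracle, estimator when all sites sample the same population. Their simulations with unbalanced sites favor more rounds, and they attribute the flexibility of the method to its serial form. This raises three questions. When sites differ, which analyses can be reproduced in a fixed number of rounds? How many rounds does a given analysis need? Can a serial relay do anything that parallel summation cannot?

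Existing methods settle particular cases. Exact algorithms are known for linear mixed models (Luo et al., 2022) and, by iterating to convergence, for logistic regression (Wu et al., 2012). Few-round methods rely on local or polynomial approximations (Huggins et al., 2017; Jordan et al., 2019; Duan et al., 2022; Montagnani et al., 2026). Mailis et al.\ (2026) describe a language whose programs run as rounds of fixed-dimensional aggregation. Lower bounds for distributed optimization concern the worst case over a class of losses (Arjevani and Shamir, 2015; Alistarh and Korhonen, 2021).

Three structural results are closer to our questions. The Pitman--Koopman--Darmois theorem characterizes the models with sufficient statistics of fixed dimension (Koopman, 1936), but has no notion of rounds. Abelson (1980) and Luo and Tsitsiklis (1991) bound the number of differentiable messages needed for exact computation, the latter for a root of a polynomial. For discrete data, streaming and one-way protocols can be converted into linear sketches (Li et al., 2014; Ai et al., 2016; Hosseini et al., 2019). These conversions need very long streams with deletions or at least as many parties as coordinates, and they turn an approximate algorithm into another approximate algorithm.

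We answer the three questions, locally, for all bounded analytic estimating equations with a nonsingular sensitivity matrix. The main result is a rigidity theorem. If arbitrary messages of $O(\log N)$ bits approximate the oracle at any polynomial rate under slight unrestricted heterogeneity, then the oracle has an exact formula in successive sums, and evaluating that formula takes no more messages. The number of successive sums, which we call the depth, therefore gives the exact number of messages required.

Section~\ref{sec:setup} sets up the problem and Section~\ref{sec:impl} gives the algorithms that turn out to be optimal. Section~\ref{sec:theory} states the general theorems, Section~\ref{sec:app} applies them to causal effect estimators, and Section~\ref{sec:disc} discusses their scope. The proofs are in the Appendix.

\section{Basic setup}\label{sec:setup}

There are $K$ sites. Site $j$ holds $n_j$ independent records from its own population, independently of the other sites, and $N=\sum_jn_j$. The analysis plan consists of an estimating function $\Psi(Z;\theta)\in\R^p$, with $\theta\in\R^p$, and a vector of targets $g(\theta)$. The function $\Psi$ may stack any number of nuisance models. Let $P_0$ be a reference population, with expectation $E_0$.

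\begin{assumption}[Regularity conditions]\label{a:reg}\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item $\Psi(z;\cdot)$ extends holomorphically to a fixed complex neighborhood of $\theta_0$, on which it is bounded uniformly in $z$. The target $g$ is analytic on a ball around $\theta_0$.
\item $E_0\Psi(Z;\theta_0)=0$, and $E_0\{\partial\Psi(Z;\theta_0)/\partial\theta^\T\}$ is nonsingular.
\item $K\ge2$ is fixed, and $\min_jn_j/N$ is bounded away from zero.
\end{enumerate}
\end{assumption}

Let $\mathcal L$ be the space of bounded functions $h$ with $E_0h=0$, with the supremum norm. We identify $h$ with the population of density $1+h$ relative to $P_0$. Site $j$ samples from $h_j\in\cP_0=\{h\in\mathcal L:\|h\|_\infty<\rho_0\}$, where $\rho_0<1$ is a sufficiently small constant. The pooled population is $\bar h=\sum_jn_jh_j/N$. Throughout, $\cP$ denotes a nonempty open subset of $\cP_0$.

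\subsection{Centralized estimator}

The oracle $\ora$ is the root near $\theta_0$ of $\sum_{i=1}^N\Psi(Z_i;\theta)$. We write it as a function of one infinite-dimensional mean. For small $\varrho>0$, consider the real Hilbert space of $\R^p$-valued power series $\sum_\nu c_\nu(\theta-\theta_0)^\nu$ with squared norm $\sum_\nu\|c_\nu\|^2\varrho^{2|\nu|}$. By Cauchy's estimates, $\Psi(z;\cdot)$ is bounded in this space. Put
\[
f_0=E_0\Psi(Z;\cdot),\qquad \xi(z)=\Psi(z;\cdot)-f_0,\qquad u(h)=E_0\{h(Z)\xi(Z)\},
\]
and let $\E$ be the closure of $u(\mathcal L)$. Then $\xi(Z)\in\E$ almost surely: if $v\perp\E$, the function $h=\langle v,\xi\rangle$ satisfies $E_0h^2=\langle v,u(h)\rangle=0$.

By the implicit function theorem, for $u$ in a ball $U_0\subset\E$ around zero, $f_0+u$ has a unique root $\theta(u)$ near $\theta_0$, and this root is analytic in $u$. We take $\rho_0$ so small that $u(\cP_0)\subset U_0/2$. With $\hat u=N^{-1}\sum_i\xi(Z_i)$,
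\begin{equation}\label{eq:oracle}
\ora=\theta(\hat u)\ \text{ whenever }\hat u\in U_0,\qquad E\|\hat u-u(\bar h)\|^2=O(N^{-1}).
\end{equation}
Write $\phi=g\circ\theta$, let $\dot g$ be the Jacobian of $g$, and let the sensitivity matrix $H(u)$ be minus the Jacobian of $f_0+u$ at its root. Componentwise,
\begin{equation}\label{eq:grad}
\langle\nabla\phi(u),v\rangle=\dot g\{\theta(u)\}\,H(u)^{-1}\,v\{\theta(u)\},\qquad v\in\E .
\end{equation}
Taking $v=\xi(z)$ gives the usual influence function, up to an additive constant.

\subsection{Collaborative estimators}

A \emph{bounded protocol with $L$ messages} posts $L$ successive strings of $O(\log N)$ bits, where $L$ does not depend on $N$. Each string is sent by one site and seen by all. It may be any measurable function of the sender's records, the earlier messages and a shared random seed, and the rules may change with $N$. At the end one site reports an estimate $\tilde g$, for which it may also use its own records. The choice of each sender, and of the reporting site, may depend on the earlier messages and the seed.

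A string of $O(\log N)$ bits holds any fixed number of bounded statistics to precision $N^{-c}$, for any fixed $c$. An \emph{$r$-round relay} is a bounded protocol that visits sites $1,\dots,K$ in order $r$ times, and so uses $rK-1$ messages. Each version of \cola, transmitted at this precision, is a relay.

Fix any sequence $\rho_N\in(0,1]$ with $\rho_N=N^{-o(1)}$, for example a constant or $1/\log N$. A protocol \emph{tracks the oracle on} $\cP$ if, for some $c>0$,
\begin{equation}\label{eq:track}
\limsup_{N\to\infty}\ \inf\ \pr\{\|\tilde g-g(\ora)\|\le N^{-c}\}>0,
\end{equation}
where the infimum is over $h_1,\dots,h_K\in\cP$ with $\max_{i,j}\|h_i-h_j\|_\infty\le\rho_N$. This is much weaker than asking for $\tilde g-g(\ora)=o_p(N^{-1/2})$ along all such sequences of populations.

\section{Implementation}\label{sec:impl}

\subsection{An $r$-round algorithm}\label{sec:alg}

We call $\phi$ an \emph{$r$-fold sum} on a ball $U\subset\E$ if, for $u\in U$,
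\begin{equation}\label{eq:sum}
\phi(u)=G(s_1,\dots,s_r),\qquad s_t=\langle T_t(s_1,\dots,s_{t-1}),u\rangle\in\R^{m_t},
\end{equation}
where $G$ and the $\E^{m_t}$-valued maps $T_t$ are analytic and $T_1$ is constant. A $0$-fold sum is a constant. We say that $g$ is an $r$-fold sum near $h$ if \eqref{eq:sum} holds on a ball around $u(h)$. At $u=\hat u$ each $s_t$ is an ordinary average,
\[
s_t=N^{-1}\sum_{i=1}^N\tau_t(Z_i),\qquad \tau_t(z)=\langle T_t(s_1,\dots,s_{t-1}),\xi(z)\rangle .
\]
Arrange the sites in a ring and proceed as follows.
\begin{itemize}[nosep]
\item[] Round $t$: A site that knows $s_1,\dots,s_{t-1}$ passes them on with its own contribution to $s_t$. Each following site adds its contribution. After $K-1$ messages the last site knows $s_t$ and starts the next round.
\end{itemize}
Whenever $\hat u\in U$, these $r(K-1)$ messages give $g(\ora)$ exactly, for every allocation of patients and every order of sites. The contributions within a round could equally be computed in parallel. The maps in \eqref{eq:sum} are locally Lipschitz. Hence, on a smaller ball, rounding all numbers to $O(\log N)$ bits changes the result by $o(N^{-c})$ for any prescribed $c$.

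\subsection{Variance estimation without an extra round}

The centralized sandwich variance of $g(\ora)$ is $N^{-2}\sum_i\hat\varphi_i\hat\varphi_i^\T$, where $\hat\varphi_i=\langle\nabla\phi(\hat u),\xi(Z_i)-\hat u\rangle$ by \eqref{eq:grad}. Differentiating \eqref{eq:sum} gives
\begin{equation}\label{eq:chain}
\nabla s_t=T_t+\sum_{t'<t}\langle\partial T_t/\partial s_{t'},u\rangle\nabla s_{t'} .
\end{equation}
Stack $\tau=(\tau_1,\dots,\tau_r)$ and $s=(s_1,\dots,s_r)$. Then $\hat\varphi_i$ equals $\tau(Z_i)-s$ times a matrix determined by $s$ and the averages $\langle\partial T_t/\partial s_{t'},\hat u\rangle$. The summands of these averages, and of $\sum_i\tau(Z_i)\tau(Z_i)^\T$, do not involve $s_r$. Accumulating them during round $r$ gives the sandwich variance exactly.

\subsection{Finding the sums}

The sums can be found backwards. The last round can begin once enough of $\theta$ is known to confine the influence function of the target to a finite-dimensional space. We call the least such part of $\theta$ a \emph{precursor} of the target; Appendix~\ref{app:prec} constructs it. We then take a precursor of the precursor, and so on. If a constant is reached after $r$ steps, reversing the steps gives \eqref{eq:sum}. The content of the next section is that no protocol can shorten this recursion.

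\section{Large-sample Properties}\label{sec:theory}

\begin{theorem}[Rigidity]\label{th:rigid}
Under Assumption~\ref{a:reg}, let $r\ge0$, and suppose that a bounded protocol with fewer than $(r+1)(K-1)$ messages tracks the oracle on $\cP$. Then $g$ is an $r$-fold sum near every $h$ in an open dense subset of $\cP$.
\end{theorem}

Define the \emph{depth} $D$ of $g$ on $\cP$ as the least $r$ such that $g$ is an $r$-fold sum near some $h\in\cP$, with $D=\infty$ if there is none. This definition involves neither protocols nor sample sizes.

\begin{theorem}[Exact number of messages]\label{th:count}
Under Assumption~\ref{a:reg}, the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item A bounded protocol with $L$ messages that tracks the oracle on some nonempty open subset of $\cP$ exists if and only if $L\ge D(K-1)$. It can then be chosen so that $\tilde g-g(\ora)=o_p(N^{-c})$ on such a subset, for any prescribed $c$.
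\item If $K>r\ge1$, an $r$-round relay with this property exists if and only if $D\le r$. In that case $r$ rounds of parallel summation also suffice.
\item Either $D\le p$ or $D=\infty$. Each of the values $1,\dots,p$ occurs for some $\Psi$ and $g$.
\end{enumerate}
\end{theorem}

Thus discontinuous summaries, randomization, adaptive ordering of sites and tolerance of a polynomially small error cannot save a single message. By (c), an analysis that cannot be reproduced in $p$ rounds cannot be reproduced in any fixed number of rounds. The necessity in (b) also applies to relays through a growing number of small sites, if they form $r+1$ consecutive blocks of comparable size: give each block a common population and treat it as one site.

The condition $\rho_N=N^{-o(1)}$ cannot be dropped. Suppose that the populations differ by at most $N^{-\kappa}$, with $0<\kappa\le1/2$. The first site's own root is then within $O_p(N^{-\kappa})$ of $\ora$. One round can accumulate the Taylor polynomial of degree $m$ of the pooled equation at that point, and the nearby root of this polynomial is within $O_p(N^{-(m+1)\kappa})$ of $\ora$. The equivalence theorem of Hu, Shi and Song (2022), which assumes identical populations, belongs to this regime.

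\section{Application to Causal Effect Estimators}\label{sec:app}

Let $Z=(Y,A,X)$, with binary outcome $Y$ and binary treatment $A$. If $\E$ is finite-dimensional, then $D\le1$. This covers standardization with linear outcome regressions, where $\Psi$ is affine in $\theta$, and every analysis with only categorical covariates.

For inverse probability weighting, take a working propensity score $\Lambda(X^\T\gamma)$ and write $\Lambda_1=\Lambda$ and $\Lambda_0=1-\Lambda$. Let $\theta=(\gamma,\mu_0,\mu_1)$, and stack an equation $\Psi^{\rm ps}$ for $\gamma$ with
\[
\Psi^a(Z;\theta)=I(A=a)(Y-\mu_a)/\Lambda_a(X^\T\gamma),\qquad a=0,1.
\]
Maximum likelihood uses $\Psi^{\rm ps}=X(\log\Lambda_A)'(X^\T\gamma)$. With the logistic link, this is the oracle of Hu, Shi and Song (2022), reparametrized.

\begin{assumption}[Weighting model]\label{a:ipw}\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
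\item Under $P_0$, $X=(1,X_1,W^\T)^\T$ is bounded, the law of $X_1$ given $W$ has no atoms, and $\pr(A=a,Y=y\mid X)$ is bounded away from zero for all $a,y$.
\item $\Lambda$ is nonconstant, analytic and $(0,1)$-valued on an open interval containing the support of $X^\T\gamma$ at $\theta_0$.
\item The variability matrix $E_0\{\Psi(Z;\theta_0)\Psi(Z;\theta_0)^\T\}$ is nonsingular.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{th:ipw}
Under Assumptions~\ref{a:reg} and~\ref{a:ipw}, the following hold on every $\cP$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\Lambda(t)=t$ and $\Psi^{\rm ps}=X(A-X^\T\gamma)$, the weighted risk difference, log risk ratio and log odds ratio have depth exactly two.
\item If $\gamma$ is fitted by maximum likelihood, then for every link $\Lambda$, every nonconstant analytic target $g(\gamma,\mu_0,\mu_1)$ has infinite depth.
\end{enumerate}
\end{theorem}

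In (a), the schedule of one round for the propensity score and one for the effect and its variance is optimal. In (b), which includes the logistic, probit and complementary log-log links, no bounded protocol satisfies \eqref{eq:track}, even for the log odds ratio alone. Part (b) also includes the identity link, so the depth depends on how the propensity score is fitted and not only on its form.

\section{Discussion}\label{sec:disc}

For bounded analytic estimating equations under unrestricted heterogeneity, the search for a few-round method with fixed-size summaries reduces to the search for a formula of the form \eqref{eq:sum}. A study can therefore examine the depth of its analysis when the plan is written. If the depth is infinite, it must let the rounds or summaries grow, rely on closely matched sites or on model assumptions, or change the analysis.

The results have three main limits. First, infinite depth says that communication must grow faster than $\log N$ bits or use a growing number of messages, but the growth can be slow: Newton's iteration from a good starting value needs $O(\log\log N)$ rounds. Second, the lower bound concerns reproducing the prespecified analysis whether or not its working models hold. It does not cover protocols that need only work when the pooled propensity score model is exactly correct. Third, the exact formulas are local, and we make no claim about their existence outside the open dense set of Theorem~\ref{th:rigid}.

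\appendix
\section*{Appendix: proofs}

\section{Preliminaries}

We use four facts about globally subanalytic sets and functions, which we call \emph{definable}. The class contains every subset of a closed box given by finitely many sign conditions on functions analytic near the box. It is closed under Boolean operations, projections and closures, and the distance to a definable set is a definable function.
\begin{enumerate}[label=(G\arabic*),nosep]
\item A definable set is a finite disjoint union of analytic cells. On a cell, each coordinate is either free or an analytic function of the preceding free coordinates, and the free coordinates form an analytic chart. If a definable set has empty interior, so does its closure (van den Dries and Miller, 1996).
\item If $F_1,F_2\ge0$ are continuous and definable on a compact definable set, and $F_1$ vanishes wherever $F_2$ does, then $F_1\le CF_2^\lambda$ for some $C,\lambda>0$. This is the {\L}ojasiewicz inequality (Bierstone and Milman, 1988).
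\item The ring of germs of real analytic functions along a closed box is Noetherian (Frisch, 1967).
\item The $\epsilon$-neighborhood of a compact definable set with empty interior has volume $O(\epsilon)$ (Yomdin and Comte, 2004).
\end{enumerate}

A \emph{working ball} is an open ball $U\subset U_0$ centered at $u(h)$ for some $h\in\cP$. To \emph{shrink} is to replace it by a working ball inside it, possibly with another center.

\begin{lemma}\label{l:local}
Let $s:U\to\R^k$ be analytic on a working ball.
\begin{enumerate}[label=(\alph*),nosep]
\item After shrinking, $s$ has constant rank, and it is an analytic function of any subvector $s'$ whose gradients form a basis for those of $s$ at the center.
\item If $s$ is a submersion, then $s\{U\cap u(\cP)\}$ is open.
\item An analytic map that is constant on the level sets of $s$ is, after shrinking, an analytic function of $s$.
\end{enumerate}
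\end{lemma}

\begin{proof}
Move the center to a point $u(h)$ where the rank $k'$ is largest among points of $U\cap u(\cP)$. The Gram determinant of any $k'+1$ gradients vanishes at $u(h')$ for all $h'$ near $h$. Its homogeneous Taylor terms therefore vanish on the dense subspace $u(\mathcal L)$, so it vanishes near $u(h)$. The rank theorem gives (a). By the same density, $s\circ u$ is a submersion when $s$ is, which gives (b). For (c), compose the map with a local analytic section of $s'$.
\end{proof}

\section{Precursors}\label{app:prec}

Let $w=(w_1,\dots,w_q)$ be an analytic map from a nonempty open set $\Omega\subset\R^k$ to $\E^q$. For $\mathcal A\subset\Omega$, let $\rk(\mathcal A)$ be the dimension of the span of $\{w_l(x):x\in\mathcal A,\ l\le q\}$.

\begin{lemma}\label{l:flat}
Some open subset of $\Omega$ has analytic coordinates $x=(\alpha,\beta)$, either block possibly empty, whose range contains a closed box $Q$ with nonempty interior such that:
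\begin{enumerate}[label=(\roman*),nosep]
\item On $Q$ we have $w_l(\alpha,\beta)=\sum_ic_{li}(\alpha,\beta)e_i(\alpha)$, a finite sum with analytic $c_{li}$ and analytic $\E$-valued $e_i$.
\item For each $m\ge1$ there are $M\ge2$ and a closed definable set $S\subset Q$ with empty interior such that $\alpha$ takes fewer than $M$ values on any $\mathcal A\subset Q\setminus S$ with $\rk(\mathcal A)\le m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call an open coordinate box in $\Omega$, with coordinates split as $(\alpha,\beta)$, \emph{flat} if $\rk$ is bounded on its slices $\{\alpha=\text{const}\}$. Every box with $\beta$ empty is flat. Choose a flat box with $\dim\beta$ as large as possible. On a slice $\alpha=\alpha^0$ with the largest $\rk$, select a basis of vectors $w_{l_i}(\alpha^0,\beta_i)$. For $\alpha$ near $\alpha^0$ the vectors $e_i(\alpha)=w_{l_i}(\alpha,\beta_i)$ remain independent, so they are a basis for the span on their slice. The coefficients are analytic, by inverting the Gram matrix. This gives (i) on a small box $Q$. Differentiating (i) shows that
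\begin{equation}\label{eq:jets}
\partial^\nu w_l(\alpha,\beta)\in\operatorname{span}\{\partial^{\nu'}e_i(\alpha):|\nu'|\le|\nu|,\ \text{all }i\}.
\end{equation}

For (ii), let $\mathcal Y$ be the set of $(y,x)\in Q^m\times Q$ such that every $w_l(x)$ lies in the span of the vectors $w_{l'}(y_i)$. It is described by the vanishing and nonvanishing of Gram determinants, so it is definable. Decompose it into cells, with the variables ordered as $(y,\alpha,\beta)$. Call a cell \emph{rigid} if no coordinate of $\alpha$ is free on it, so that $y$ determines $\alpha$. Let $M\ge2$ exceed the number of cells. Let $S$ be the union of $\partial Q$ and the closures of the projections to $Q$ of the nonrigid cells. If $\rk(\mathcal A)\le m$, then $\{y\}\times\mathcal A\subset\mathcal Y$ for some $y$. If $\mathcal A$ also misses $S$, this set meets only rigid cells, so $\alpha$ takes fewer than $M$ values on it.

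It remains to show that the projection of a nonrigid cell has empty interior. Suppose not. By Sard's theorem the projection is a submersion somewhere over the interior of $Q$, so it has a local analytic section. Write $\alpha=(\alpha_*,\alpha')$, where $\alpha_*$ is a free coordinate of the cell. Start from the section at $x$, increase $\alpha_*$ by $t$ with the other free coordinates held fixed, and project to $Q$. This gives an analytic map $\Gamma(x,t)$, for $x$ in a small box and $|t|<t_0$. It satisfies $\Gamma(x,0)=x$, and its $\alpha_*$ coordinate has $t$-derivative one. The motion does not change $y$, so each arc $\Gamma(x,\cdot)$ has $\rk\le qm$.

Restrict $x$ to a hyperplane $\alpha_*=\alpha_*^0$, and choose a point of it whose arc has the largest $\rk$. By analyticity, the span of $w$ on that arc is generated by the derivatives of the functions $w_l\{\Gamma(x,t)\}$ at $t=0$ up to some order $n$. Rank is lower semicontinuous, so by maximality the same $n$ works for all nearby $x$ in the hyperplane. These derivatives are linear combinations of the vectors $\partial^\nu w_l(\alpha_*^0,\alpha',\beta)$ with $|\nu|\le n$. By \eqref{eq:jets}, for fixed $\alpha'$ they lie in a space of bounded dimension that does not depend on $\beta$. Finally, $(\alpha',\beta,t)\mapsto\Gamma\{(\alpha_*^0,\alpha',\beta),t\}$ is a local analytic diffeomorphism at $t=0$. It therefore defines a flat box with second block $(\beta,t)$, contradicting the choice of $\dim\beta$.
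\end{proof}

Fix $\eta_1,\eta_2,\ldots\in\mathcal L$ such that the vectors $v_j=u(\eta_j)$ span a dense subspace of $\E$. Take $m,M,S$ as in Lemma~\ref{l:flat}, with $\alpha$ nonempty. For points $x_i=(\alpha_i,\beta_i)\in Q$, $i\le M$, form the $qM\times d$ matrix with entries $\langle w_l(x_i),v_j\rangle$, $j\le d$. Let $F_d(x_1,\dots,x_M)$ be the largest absolute value of its minors of order $m+1$, or zero if there are none.

\begin{lemma}\label{l:loj}
There are $C,\lambda>0$ and $d_0$ such that, on $Q^M$ and for all $d\ge d_0$,
\[
\min\Big\{\min_{i\ne i'}\|\alpha_i-\alpha_{i'}\|,\ \min_i\dist(x_i,S)\Big\}\le CF_d(x_1,\dots,x_M)^\lambda .
\]
\end{lemma}

\begin{proof}
By (G3), the ideal generated by these minors for all $d$ is generated by those for one $d_0$. Where $F_{d_0}=0$, all minors vanish, so $\rk\{x_1,\dots,x_M\}\le m$. The left side then vanishes by Lemma~\ref{l:flat}(ii). Apply (G2), and note that $F_d$ is nondecreasing in $d$.
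\end{proof}

Now let $\phi$ be any analytic function of $\theta(u)$ on a working ball. By \eqref{eq:grad}, $\nabla\phi$ is an analytic function of $\{\theta(u),H(u)\}$. By Lemma~\ref{l:local}(a), after shrinking,
\[
\nabla\phi=w\circ\zeta
\]
with $w$ analytic and $\zeta$ a submersion into some $\R^k$. Apply Lemma~\ref{l:flat} on the open set $\Omega=\zeta\{U\cap u(\cP)\}$, express $\zeta$ in the new coordinates, and shrink so that $\zeta(U)$ lies inside $Q$. We call $\phi^-=\alpha\circ\zeta$ a \emph{precursor} of $\phi$. It is constant if $\alpha$ is empty, and a submersion otherwise.

\begin{lemma}\label{l:prec}
(a) After shrinking, $\phi^-$ is an analytic function of $\theta(u)$. (b) If $\phi^-$ is an $(r-1)$-fold sum on a working ball, then $\phi$ is an $r$-fold sum after shrinking.
\end{lemma}

\begin{proof}
(a) The level set $\{\theta(u)=\vartheta\}$ in a ball is convex, being given by the linear equations $(f_0+u)(\vartheta)=0$. By \eqref{eq:grad}, the gradients of $\phi$ on it span at most $p$ dimensions. Take $S$ for $m=p$, and shrink so that $\zeta(U)$ misses $S$. Then $\phi^-$ takes finitely many values on each level set, and so is constant there. Apply Lemma~\ref{l:local}(c).

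(b) If $\phi^-=G(s_1,\dots,s_{r-1})$, let $T_r$ list the vectors $e_i\{G(s_1,\dots,s_{r-1})\}$. A level set of $(s_1,\dots,s_r)$ in a ball is given by linear equations, so it is convex. On it $T_r$ is fixed, differences of points are orthogonal to $T_r$, and the components of $\nabla\phi$ lie in the span of $T_r$. Hence $\phi$ is constant on it. Apply Lemma~\ref{l:local}(c).
\end{proof}

Start from $\phi_0=g\circ\theta$, shrink so that it has constant rank, and put $\phi_{t+1}=\phi_t^-$ as long as $\phi_t$ is nonconstant. Lemma~\ref{l:prec}(a) allows the iteration. By Lemma~\ref{l:prec}(b), if $\phi_t$ is constant then $\phi_0$ is a $t$-fold sum on a working ball.

\section{The lower bound}

\begin{proposition}\label{p:lower}
If $\phi_0,\dots,\phi_r$ are all nonconstant, every bounded protocol that tracks the oracle on $\cP$ has $L\ge(r+1)(K-1)$.
\end{proposition}

The proof shows that a site can know $\phi_t$ only if some site knew $\phi_{t+1}$ at least $K-1$ messages earlier. The product structure of transcripts, and the resampling it allows, are standard (Kushilevitz and Nisan, 1997). The step-by-step scheme is in the spirit of pointer chasing (Nisan and Wigderson, 1993).

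\begin{proof}
\emph{Step 1: constants and a prior.} Let the final working ball $U$ have center $u(h^*)$, and write $\nabla\phi_t=w_t\circ\zeta_t$ for $t<r$. For some constant $B$ there are at most $N^B$ transcripts. With $c$ from \eqref{eq:track}, put $c_0=\min(c,1/4)/2$. For $t=0,\dots,r-1$ in turn, choose an integer $m_t>2(B+1)/c_t$. Lemmas~\ref{l:flat} and~\ref{l:loj}, applied to $w_t$ and $m_t$, give $M_t,S_t,\lambda_t$, and we put $c_{t+1}=c_t\lambda_t/8$.

Take $d$ larger than all the corresponding values $d_0$. Take it also so large that, on the span of $v_1,\dots,v_d$, the derivative at $u(h^*)$ of each $\zeta_t$, $t<r$, is onto and that of each $\phi_t$, $t\le r$, is nonzero. Draw the populations as
\[
h_j=h^*+\sum_{l\le d}\omega_{jl}\eta_l,\qquad\omega_1,\dots,\omega_K\text{ independent and uniform on }[-\delta,\delta]^d,
\]
and put $\bar u=u(\bar h)$. For small fixed $\delta$, all $h_j$ lie in $\cP$ and $\bar u$ lies in a compact subset of $U$. The inverse function theorem and Assumption~\ref{a:reg}(c) also give the following, uniformly in $N$.
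\begin{itemize}[nosep]
\item[$(*)$] Given all $\omega_j$ but one, each $\zeta_t(\bar u)$ has a bounded density, and so does some coordinate of each $\phi_t(\bar u)$.
\end{itemize}

\emph{Step 2: a deterministic protocol.} The event $\max\|h_i-h_j\|_\infty\le\rho_N$ has prior probability at least a constant times $\rho_N^{dK}=N^{-o(1)}$. By \eqref{eq:oracle} and \eqref{eq:track}, along a subsequence,
\[
\pr\{\|\tilde g-\phi_0(\bar u)\|\le N^{-c_0}\}\ge N^{-o(1)} .
\]
For each $N$, fix a seed for which this still holds. There are at most $K^{L+1}$ sequences of senders and reporting site. Along a further subsequence, one of them carries a fraction $K^{-L-1}$ of this probability. Force the protocol to follow it, with arbitrary messages once the original would have deviated. We work along this subsequence from now on.

The inputs $\mathcal I_j=(\omega_j,\text{records of site }j)$ are independent. Let $\Pi_s$ denote the first $s$ messages. Each event $\{\Pi_s=\pi\}$ is a product of sets of inputs, because each message constrains only the input of its sender.

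Say that site $j$ \emph{knows $\phi_t$ at time $s$} if some function of $(\mathcal I_j,\Pi_s)$ is within $N^{-c_t}$ of $\phi_t(\bar u)$ with probability at least $N^{-o(1)}$. Some site knows $\phi_0$ at time $L$. It suffices to prove the following claim and apply it for $t=0,\dots,r$.

\medskip\noindent\emph{Claim. If a site knows $\phi_t$ at time $s$, then $s\ge K-1$. If also $t<r$, then some site knows $\phi_{t+1}$ at time $s-K+1$.}\medskip

\emph{Step 3: the longest silence.} Let site $j$ know $\phi_t$ at time $s$, and put $\epsilon=N^{-c_t}$. Suppose that a site $i\ne j$ sent none of the first $s$ messages. The estimate is then a function of the other inputs $\mathcal I_{-i}$, and by $(*)$ it succeeds with probability $O(\epsilon)$, a contradiction. So all $K-1$ other sites have spoken, and $s\ge K-1$.

Now let $t<r$, and drop the index $t$ from $m_t,M_t,S_t$. Among the other sites, let $i$ be the one whose last message up to time $s$ comes earliest, at time $s'\le s-K+2$. Put $\Pi=\Pi_{s'}$. The estimate of site $j$ is a function $\hat\phi(\mathcal I_{-i},\Pi)$.

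\emph{Step 4: resampling the other sites.} Given $(\mathcal I_i,\Pi)$, draw $J_1,\dots,J_M$ independently from the law of $\mathcal I_{-i}$ given $\Pi$. By the product structure, each $(\mathcal I_i,J_l,\Pi)$ has the law of $(\mathcal I_i,\mathcal I_{-i},\Pi)$. Let $\bar u_l$ be the value of $\bar u$ formed from $(\mathcal I_i,J_l)$, and let $x_l=(\alpha_l,\beta_l)=\zeta_t(\bar u_l)$. Let $\mathcal E$ be the event that $\|\hat\phi(J_l,\Pi)-\phi_t(\bar u_l)\|\le\epsilon$ for every $l\le M$. By Jensen's inequality, $\pr(\mathcal E)$ is at least the $M$th power of the original success probability, so $\pr(\mathcal E)\ge N^{-o(1)}$. We show that
\begin{equation}\label{eq:small}
\pr\big[\mathcal E\cap\{F_d(x_1,\dots,x_M)\ge\epsilon^{1/4}\}\big]=O(N^{-1}).
\end{equation}

The joint law of $\mathcal I_i$ and the event $\{\Pi=\pi\}$ is dominated by the law of $\mathcal I_i$, and given $\Pi$ the $J_l$ are independent of $\mathcal I_i$. Summing over $\pi$, the left side of \eqref{eq:small} is at most $N^B$ times the supremum, over fixed $\pi,J_1,\dots,J_M$, of the prior probability that $\omega_i$ satisfies the two conditions. With these values fixed, consider the map
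\[
\Phi:\omega_i\mapsto\{\phi_t(\bar u_1),\dots,\phi_t(\bar u_M)\}.
\]
Its first and second derivatives are uniformly bounded, and its Jacobian is $n_i/N$ times the matrix defining $F_d$. The conditions imply that each coordinate of $\Phi$ is within $\epsilon$ of a fixed number, and that some Jacobian minor of order $m+1$ is at least $\kappa=(n_i/N)^{m+1}\epsilon^{1/4}$ in absolute value.

Fix one of the finitely many minors, keep its $m+1$ outputs, and freeze the variables outside its $m+1$ columns. Where the minor is at least $\kappa$, the least singular value is at least a constant times $\kappa$. Divide $[-\delta,\delta]^{m+1}$ into $O(\kappa^{-m-1})$ cubes whose side is a small constant times $\kappa$. On any cube containing such a point, the map is injective and its Jacobian determinant is at least $\kappa/2$ in absolute value. The admissible points in that cube therefore have volume $O(\epsilon^{m+1}/\kappa)$. Adding over cubes and integrating over the frozen variables gives probability $O(\epsilon^{m+1}\kappa^{-m-2})=O(\epsilon^{m/2})$. Since $mc_t/2>B+1$, this proves \eqref{eq:small}.

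\emph{Step 5: recovering the precursor.} By \eqref{eq:small}, $F_d<\epsilon^{1/4}$ with probability at least $N^{-o(1)}$. On that event, for large $N$, the minimum in Lemma~\ref{l:loj} is at most $N^{-c_{t+1}}$. Each $x_l$ has the law of $\zeta_t(\bar u)$, so $(*)$ and (G4) give
\[
\pr\{\dist(x_l,S)\le N^{-c_{t+1}}\}=O(N^{-c_{t+1}}).
\]
Hence two of the $\alpha_l$ are within $N^{-c_{t+1}}$ of each other with probability at least $N^{-o(1)}$. By exchangeability,
\[
\pr\{\|\phi_{t+1}(\bar u_1)-\phi_{t+1}(\bar u_2)\|\le N^{-c_{t+1}}\}\ge N^{-o(1)} .
\]
Regard $(\mathcal I_i,J_1)$ as the actual inputs. We may generate $J_2$ by looking up $\Pi$ in an independent random table holding one draw for each transcript. Fix a table for which the last bound holds. Then $\phi_{t+1}(\bar u_2)$ is a function of $(\mathcal I_i,\Pi_{s'})$. Site $i$ sent message $s'$, so it is also a function of $(\mathcal I_i,\Pi_{s'-1})$. Since $s'-1\le s-K+1$, the claim follows.
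\end{proof}

\section{Proofs of Theorems~\ref{th:rigid} and~\ref{th:count}}

\begin{proof}[Proof of Theorem~\ref{th:rigid}]
The protocol tracks the oracle on every nonempty open $\cP'\subset\cP$. Construct the precursors with $\cP'$ in place of $\cP$. By Proposition~\ref{p:lower}, some $\phi_t$ with $t\le r$ is constant. Hence $g$ is a $t$-fold sum, and so an $r$-fold sum, near some $h\in\cP'$. This proves density, and openness follows from the definition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:count}]
(a) Theorem~\ref{th:rigid} with $r=\lfloor L/(K-1)\rfloor$ gives necessity. Conversely, let $g$ be a $D$-fold sum near $h$, and let all $h_j$ lie in a small ball around $h$. By \eqref{eq:oracle}, the rounded algorithm of Section~\ref{sec:alg} applies with probability tending to one, uniformly.

(b) When $K>r$ we have $rK-1<(r+1)(K-1)$, so Theorem~\ref{th:rigid} gives necessity. Conversely, each round, serial or parallel, can compute one $s_t$.

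(c) Let $D<\infty$. Construct the precursors on the ball of populations used in (a). Proposition~\ref{p:lower} shows that they reach a constant within $D$ steps, and the minimality of $D$ shows that they take exactly $D$ steps. Shrink so that each $\Phi_t=(\phi_t,\dots,\phi_D)$ is a $(D-t)$-fold sum and has constant rank $k_t$. These maps are functions of $\theta$, so $k_0\le p$, and $k_D=0$. If $k_t=k_{t+1}$, Lemma~\ref{l:local}(a) makes $\phi_t$ an analytic function of $\Phi_{t+1}$, and hence a $(D-t-1)$-fold sum. Lemma~\ref{l:prec}(b) then makes $\phi_0$ a $(D-1)$-fold sum, a contradiction. So the ranks strictly decrease, and $D\le p$.

For the last assertion, let $P_0$ be uniform on $[0,1]^p$, and take
\[
\Psi_1=Z_1-\theta_1,\qquad\Psi_t=\exp(\theta_{t-1}Z_t)-\theta_t\quad(2\le t\le p).
\]
Clearly $\theta_t$ is a $t$-fold sum. For $t\ge2$, its influence function is $\exp(\theta_{t-1}z_t)$ plus a function of $z_1,\dots,z_{t-1}$, and $\theta_{t-1}>0$. In particular, no $\theta_t$ is locally constant. Suppose that $\theta_t$, with $t\ge2$, is an $r$-fold sum on a working ball. By \eqref{eq:chain}, its gradients span a finite-dimensional space on each level set of $(s_1,\dots,s_{r-1})$. Exponentials with distinct rates are linearly independent, so $\theta_{t-1}$ takes finitely many values on this convex set and is constant there. By Lemma~\ref{l:local}(c), $\theta_{t-1}$ is an $(r-1)$-fold sum after shrinking. Induction gives $r\ge t$, so $\theta_t$ has depth $t$.
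\end{proof}

\section{Proof of Theorem~\ref{th:ipw}}

Taking $h$ to be a linear combination of the components of $\Psi(\cdot;\theta_0)$ shows, by Assumption~\ref{a:ipw}(c), that $\theta(u)$ is a submersion at zero. We take $U_0$ so small that it is a submersion throughout. In any working ball we may then shrink so that the coefficient $\gamma_1$ of $X_1$ is nonzero.

Suppose that the gradients of a scalar function $\chi\{\theta(u)\}$ span a finite-dimensional space on a working ball. Define $b(u)=(b_\gamma,b_0,b_1)$ by $b^\T H=\dot\chi$. By \eqref{eq:grad}, the functions $b^\T\Psi(Z;\theta)$ span a finite-dimensional subspace of $L^2(P_0)$. By Assumption~\ref{a:ipw}(a), we may evaluate them at each $(a,y)$ for almost every $x$. Subtracting the value at $y=0$ from the value at $y=1$ shows that
\begin{equation}\label{eq:ydiff}
\text{the functions }\ x\mapsto b_a/\Lambda_a(x^\T\gamma)\ \text{ span a finite-dimensional space.}
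\end{equation}
At $u=u(h)$, with $E_h$ the expectation under $h$, the only nonzero entry in column $\mu_a$ of $H$ is $H_{aa}=E_h\{I(A=a)/\Lambda_a(X^\T\gamma)\}$. Hence
\begin{equation}\label{eq:ba}
b_a=H_{aa}^{-1}\,\partial\chi/\partial\mu_a .
\end{equation}

\emph{Part (a).} The averages of $XX^\T$ and $XA$ determine $\gamma$. The averages of $I(A=a)/\Lambda_a(X^\T\gamma)$ and $I(A=a)Y/\Lambda_a(X^\T\gamma)$ then determine $\mu_a$, so $D\le2$. If $D\le1$, then \eqref{eq:ydiff} holds for $\chi=g$, and $b_1\ne0$ by \eqref{eq:ba}. By Lemma~\ref{l:local}(b), the functions $1/(x^\T\gamma)$ would span a finite-dimensional space as $\gamma$ ranges over an open set. But $X^\T\gamma$ has no atoms, so the functions $1/(x^\T\gamma+s)$ are linearly independent for distinct small $s$. Hence $D=2$.

\emph{Part (b).} Suppose that $D<\infty$. Since $g$ is nonconstant and $\theta$ is a submersion, $D\ge1$. As in the proof of Theorem~\ref{th:count}(c), $\phi_{D-1}$ is a nonconstant function of $\theta$ with a constant precursor. By Lemma~\ref{l:flat}(i), its gradients span a finite-dimensional space. Take a component $\chi$ and a working ball on which $\dot\chi\ne0$ and $\gamma_1\ne0$. Put $\ell_a=(\log\Lambda_a)'$. Evaluating $b^\T\Psi$ at $y=0$ and using \eqref{eq:ydiff}, we find that, for each $a$,
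\begin{equation}\label{eq:score}
\text{the functions }\ x\mapsto(b_\gamma^\T x)\,\ell_a(x^\T\gamma)\ \text{ span a finite-dimensional space.}
\end{equation}

\emph{Case 1: $b_\gamma\ne0$ at some point of the ball.} Take an analytic curve through that point along which the intercept increases by $s$ and the rest of $\gamma$ is fixed. By \eqref{eq:score}, the derivatives at $s=0$ of $\{b_\gamma(s)^\T x\}\ell_a(x^\T\gamma+s)$ are linearly dependent. So there are integers $m_a\ge0$ and vectors $c_{aj}$ such that, for almost every $x$,
\[
(b_\gamma^\T x)\,\ell_a^{(m_a)}(x^\T\gamma)+\sum_{j<m_a}(c_{aj}^\T x)\,\ell_a^{(j)}(x^\T\gamma)=0,\qquad a=0,1.
\]
Assumption~\ref{a:ipw}(c) implies that $E_0(XX^\T)$ is nonsingular. We can therefore fix a value of $W$ for which $b_\gamma^\T x$ is not identically zero in $x_1$, and for which both identities hold on an infinite bounded set of $x_1$. Put $t=x^\T\gamma$. By the identity theorem, $\ell_0$ and $\ell_1$ satisfy linear differential equations in $t$ with affine coefficients. Their common leading coefficient is nonzero outside a single real point $t_0$.

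Solutions of linear differential equations continue analytically along every path that avoids the zeros of the leading coefficient, and so do their primitives $\log\Lambda_a$. Substituting $t=t_0+e^z$ or $t=t_0-e^z$ yields entire functions $L_0,L_1$ that extend $\log\Lambda_0,\log\Lambda_1$ and satisfy $e^{L_0}+e^{L_1}=1$. The entire function $e^{L_1}$ omits $0$ and $1$, so it is constant by Picard's theorem. This contradicts Assumption~\ref{a:ipw}(b).

\emph{Case 2: $b_\gamma=0$ throughout the ball.} At every $u(h)$ in the ball,
\[
\frac{\partial\chi}{\partial\gamma}=\sum_{a=0,1}b_aE_h\Big\{\frac{I(A=a)(Y-\mu_a)}{\Lambda_a(X^\T\gamma)}\,X\ell_a(X^\T\gamma)\Big\}.
\]
Fix such an $h$. Since $\dot\chi\ne0$, some $b_a$ is nonzero. Add to $\pr(Y=1\mid A=a,X)$ a small bounded function $\Delta(X)$ with $E_h\{I(A=a)\Delta(X)/\Lambda_a(X^\T\gamma)\}=0$. By Assumption~\ref{a:ipw}(a), this is a small change of $h$. It leaves $\theta$, $H_{00}$ and $H_{11}$ unchanged, and hence also $b_0$ and $b_1$, by \eqref{eq:ba}. Therefore
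\[
E_h\Big\{\frac{I(A=a)\Delta(X)}{\Lambda_a(X^\T\gamma)}\,X\ell_a(X^\T\gamma)\Big\}=0
\]
for every such $\Delta$, so $X\ell_a(X^\T\gamma)$ is almost surely constant. Its first two coordinates are $\ell_a(X^\T\gamma)$ and $X_1\ell_a(X^\T\gamma)$, which forces $\ell_a(X^\T\gamma)=0$ almost surely. Since $X^\T\gamma$ has no atoms, $\Lambda$ is constant, again a contradiction. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abelson, H. (1980). Lower bounds on information transfer in distributed computations. \emph{J. ACM} 27, 384--392.

Ai, Y., Hu, W., Li, Y. and Woodruff, D. P. (2016). New characterizations in turnstile streams with applications. \emph{Proc. Computational Complexity Conference}.

Alistarh, D. and Korhonen, J. H. (2021). Towards tight communication lower bounds for distributed optimisation. \emph{Adv. Neural Inf. Process. Syst.} 34.

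Arjevani, Y. and Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. \emph{Adv. Neural Inf. Process. Syst.} 28.

Bierstone, E. and Milman, P. D. (1988). Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES} 67, 5--42.

Duan, R., Ning, Y. and Chen, Y. (2022). Heterogeneity-aware and communication-efficient distributed statistical inference. \emph{Biometrika} 109, 67--83.

Frisch, J. (1967). Points de platitude d'un morphisme d'espaces analytiques complexes. \emph{Invent. Math.} 4, 118--138.

Hosseini, K., Lovett, S. and Yaroslavtsev, G. (2019). Optimality of linear sketching under modular updates. \emph{Proc. Computational Complexity Conference}. arXiv:1809.09063.

Hu, M., Shi, X. and Song, P. X.-K. (2022). Collaborative causal inference with a distributed data-sharing management. arXiv:2204.00857.

Huggins, J. H., Adams, R. P. and Broderick, T. (2017). PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. \emph{Adv. Neural Inf. Process. Syst.} 30.

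Jordan, M. I., Lee, J. D. and Yang, Y. (2019). Communication-efficient distributed statistical inference. \emph{J. Am. Statist. Assoc.} 114, 668--681.

Koopman, B. O. (1936). On distributions admitting a sufficient statistic. \emph{Trans. Am. Math. Soc.} 39, 399--409.

Kushilevitz, E. and Nisan, N. (1997). \emph{Communication Complexity}. Cambridge University Press.

Li, Y., Nguyen, H. L. and Woodruff, D. P. (2014). Turnstile streaming algorithms might as well be linear sketches. \emph{Proc. ACM Symposium on Theory of Computing}.

Luo, C. et al. (2022). DLMM as a lossless one-shot algorithm for collaborative multi-site distributed linear mixed models. \emph{Nature Commun.} 13, 1678.

Luo, L. and Song, P. X.-K. (2020). Renewable estimation and incremental inference in generalized linear models with streaming data sets. \emph{J. R. Statist. Soc.} B 82, 69--97.

Luo, Z.-Q. and Tsitsiklis, J. N. (1991). On the communication complexity of solving a polynomial equation. \emph{SIAM J. Comput.} 20, 936--950.

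Mailis, T. et al. (2026). A typed tensor language for shared-state federated computation. arXiv:2605.21103.

Montagnani, L., Coolen, A. C. C. and Jonker, M. A. (2026). An accurate and single-communication federated inference algorithm. arXiv:2608.27063.

Nisan, N. and Wigderson, A. (1993). Rounds in communication complexity revisited. \emph{SIAM J. Comput.} 22, 211--219.

van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84, 497--540.

Wu, Y., Jiang, X., Kim, J. and Ohno-Machado, L. (2012). Grid Binary LOgistic REgression (GLORE): building shared models without sharing data. \emph{J. Am. Med. Inform. Assoc.} 19, 758--764.

Yomdin, Y. and Comte, G. (2004). \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Mathematics 1834. Springer.

\endgroup
\end{document}
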